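# Finding Minimum Spanning Trees with $O(N\log N)$ Bit Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic minimum spanning forest algorithm whose bit complexity is that of merge sorting its input. Let a graph with $n$ vertices and $m$ edges, $n/2\le m\le n^2$, be given as an $N$-bit list of edges with integer costs. Its minimum spanning forest and connected components can be computed by a Boolean circuit of size $O(N\log N)$ and polylogarithmic depth, and by a multitape Turing machine in $O(N\log N)$ steps. For $O(\log m)$-bit costs the algorithm is also a data-oblivious program of $O(m\log m)$ word operations. To our knowledge these deterministic bounds are new even for connectivity.

Assuming the network coding conjecture, the circuit bound is optimal for $O(\log m)$-bit costs when the output labels each vertex with the least vertex of its component.

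## 1 Introduction

The minimum spanning tree problem is usually studied in models that charge one unit to follow a pointer or compare two costs. There the $O(m\log n)$ bound of Borůvka [Bor26] was lowered by Yao [Yao75] and by Fredman and Tarjan [FT87], and eventually to $O(m\,\alpha(m,n))$ by Chazelle [Chaz00] and Pettie [Pet99]. Karger, Klein and Tarjan [KKT95] reached linear time using random bits. Khanna, Putterman and Song recently proved that the decision tree complexity is linear, which by Pettie and Ramachandran [PR02] gives a deterministic linear-time algorithm. (See [GHM26] for an account.) This answers the question, raised in [Pet99], of whether randomness or a stronger machine is needed.

One strong assumption remains, namely that pointers can be followed at unit cost. Circuits and Turing machines have no pointers, and a data-oblivious program may not let its input decide which cell it reads. In these models information crosses the edges of a graph by sorting, at $O(N\log N)$ bit operations per sort. The natural question is whether the whole problem can be solved for the price of a constant number of sorts.

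With random bits it can, by the implementation of [KKT95] due to Chiang et al. [CGG+95]. The deterministic external-memory algorithms of Munagala and Ranade [MR99] and Arge, Brodal and Toma [ABT04] take the equivalent of $O(\log\log n)$ sorts. They lead to $O(N\log N\log\log N)$ bit operations, the best deterministic bound we know how to obtain from earlier work, even for connectivity. The data-oblivious algorithms of Goodrich and Simons [GS14] and Ramachandran and Shi [RS21] use logarithmically many sorts on sparse graphs, or $O(m\log^2 n)$ word operations.

In this paper we reach the cost of sorting deterministically (Theorem 6.1) and give a matching conditional lower bound (Theorem 8.1). Once a permutation has been found by sorting, it can be *replayed* on one-bit messages at a $1/\log m$ fraction of the cost. Our budget therefore allows $O(\log m)$ bits to cross each edge. This is only a constant number of names or costs, and yet the algorithm must examine neighborhoods of radius $(\log m)^{\Omega(1)}$. The main new step, Lemma 4.2, replaces $\ell$-bit weights by numbers between $0$ and $\ell$, at the expense of giving up on a small fraction of the edges.

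Several ideas are borrowed. Setting aside a fraction of *bad* edges for a later call comes from [Chaz00, Pet99]. Lemma 3.2 adapts to bottleneck paths the pipelining that Casteigts et al. [CMRZ19] used for leader election. The averaging in Lemma 4.1 is diffusive load balancing [Cyb89]. Lemma 3.1 and the first half of Section 7 are known techniques, included to show that they fit our model. We use neither soft heaps nor precomputed decision trees.

## 2 Sorting and Replaying

Let $L=\lceil\log m\rceil$. We assume throughout that $m$ exceeds a suitable constant. A *record* has $O(L)$ bits. The *word operations* are the bitwise operations, addition, subtraction, comparison, conditional move, and shift by a fixed distance.

Our algorithm is a fixed sequence of instructions on arrays of records. Array lengths are $O(m)$ and depend only on $m$ and $n$. Unused positions hold dummies. On arrays of length $M$ the instructions and their *prices* are as follows.

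- `map` (price $M$): at every position, apply $O(1)$ word operations to records within constant distance of that position in $O(1)$ arrays. Cutting or joining arrays at fixed places also counts as a map.
- `scan` (price $M$): compute segmented prefix sums, minima or copies, in either direction.
- `sort` (price $ML$): sort the records, and remember the permutation.
- `replay` (price $M$): apply a remembered permutation to an array of $M$ *bits*.

Section 6 shows that one unit of price is worth $O(L)$ bit operations. Our goal is therefore a total price of $O(mL)$.

Two sorts and a scan perform a *lookup*, in which each of $M$ requests fetches from a table of $O(M)$ records the one with a given key, or with the nearest smaller key.

## 3 Preliminaries

The input lists $m$ edges on the vertices $0,\dots,n-1$, each with a $b$-bit cost, so $N=m(2\lceil\log n\rceil+b)$. Ties are broken by position in the list. One initial sort replaces the costs by their ranks, so we assume distinct costs $c(e)\in\{1,\dots,m\}$.

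An edge is *redundant* if its endpoints are joined by a path of cheaper edges. The minimum spanning forest (MSF) consists of exactly the edges that are not redundant. Graphs may have parallel edges, and loops are discarded when they appear. To *split* a vertex is to replace it by several copies and distribute its edges among them. An edge that is redundant after splitting vertices or deleting other edges was redundant before.

**Lemma 3.1** *In a forest with at most $M$ edges, every vertex can be labeled with the least vertex of its tree at price $O(ML)$.*

**Proof:** We follow [TV85, CV86, CGG+95]. Replace each edge by two arcs. Let the successor of $(u,v)$ be the arc after $(v,u)$ in a cyclic order of the arcs leaving $v$. This takes $O(1)$ sorts and turns each tree into a cycle. It remains to find a minimum on each cycle.

Set aside cycles of length one, and 6-color the others by deterministic coin tossing [CV86]. Its first round is a lookup. Each of the remaining $O(\log^* m)$ rounds sends $O(\log L)$ bits along the successor permutation, which we do by replays. Splice out the most frequent color class, each removed node passing its minimum to its predecessor. Recurse on an array $5/6$ as long, and let the removed nodes look up their answers. The prices form a geometric series. □

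In a *Borůvka round* each vertex picks its cheapest edge, and the picked edges, all of which are in the MSF, are contracted. A round at least halves the number of non-isolated vertices, and by Lemma 3.1 it has price $O(ML)$. Thus the MSF, or the connected components, can be found at price $O(ML^2)$. We call this the *slow method*.

Fix
$$D=2^{18},\qquad K=\lfloor L^{1/8}\rfloor .$$
In the rest of this section and in Section 4, $H=(V,E)$ is a graph with $O(M)$ vertices and maximum degree at most $D$. We give each vertex $D$ consecutive array positions, one for each incident edge. With $O(1)$ sorts we obtain and remember the permutation that exchanges the two positions of every edge. After that, one replay sends a bit across every edge in both directions.

The next lemma gets the effect of $2K$ rounds of bottleneck relaxation while sending only $O(L)$ bits across each edge.

**Lemma 3.2 (Flooding)** *Let each vertex have a value $x_u$ and each edge a weight $w(e)$, all nonnegative $O(L)$-bit integers. At price $O(ML)$ we can compute values $z_u$ and a rooted forest $F\subseteq E$ on $V$ such that:*

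(a) *If a walk of at most $2K$ edges leads from $v$ to $u$, then $z_u$ is at most the maximum of $x_v$ and the weights on the walk. In particular $z_u\le x_u$.*

(b) *If $r$ is the root of the tree containing $u$, then $z_u$ is at least $x_r$ and at least every weight on the tree path from $u$ to $r$. In particular $z_r=x_r$.*

**Proof:** Write all numbers with $R=O(L/\log L)$ digits of $\lceil\log L\rceil$ bits each. Let $\lceil y\rceil_i$ be $y$ with all bits after its $i$th digit set to one. Initially every $z_u$ is all ones. For $2K+R$ rounds, all vertices simultaneously do the following.

> Let $y$ be the minimum of $x_u$ and of $\max\{z_v,w(e)\}$ over the edges $e=uv$.
>
> If $y<z_u$, let $j$ be the first digit in which they differ and set $z_u=\lceil y\rceil_j$. Make $u$ a root if $y=x_u$. Otherwise make an edge attaining $y$ its parent edge.

A vertex that never changes is a root.

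A change is described by $j$ and one digit. So $O(\log L)$ replays per round let every vertex keep copies of its neighbors' values. Finding $j$ and updating the values take $O(\log L)$ maps. The total price is $O((K+R)M\log L)=O(ML)$.

For (a), let the walk have $h$ edges and let $B$ be the maximum in question. We show by induction on $h+i$ that $z_u\le\lceil B\rceil_i$ after $h+i$ rounds. The case $i=0$ is trivial. Otherwise, at the start of round $h+i$ we have $z_u\le\lceil B\rceil_{i-1}$. We also have $y\le\lceil B\rceil_i$, either because $h=0$ or by induction for the previous vertex of the walk.

Values never increase, so we may assume $z_u>\lceil B\rceil_i$. Then $z_u$ agrees with $B$ in its first $i-1$ digits, and $j\le i$. If $j=i$ the new value is $\lceil y\rceil_i\le\lceil B\rceil_i$. If $j<i$ it is less than $B$. This completes the induction, and $i=R$ gives (a).

For (b), if $e=uv$ is the final parent edge of $u$, then the final values satisfy $z_u\ge\max\{z_v,w(e)\}$. If $z_u=z_v$, then $v$ made its last change in an earlier round than $u$ did. Hence the parent edges form no cycle. A root has $z_r\ge x_r$, and (b) follows. □

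## 4 Building a Ceiling

Besides its costs, let $H$ carry integer *weights* $w(e)\ge 0$, with ties allowed. Let $H_\theta$ be the subgraph of edges of weight at most $\theta$. A connected graph is *large* if it has at least $K$ edges, and *small* otherwise.

A *ceiling* assigns to each vertex $u$ a number $\tau(u)$, possibly $\infty$, such that the component of $u$ in $H_{\tau(u)}$ is large whenever $\tau(u)$ is finite. An edge $e=uv$ is *bad* for $\tau$ if
$$w(e)<\min\{\tau(u),\tau(v)\}.$$

When the weights are the costs, Section 5 discards nearly all edges that are not bad. A ceiling with few bad edges need not exist, since light edges may gather in small dense clusters. In that case we look for redundant edges inside the clusters instead.

An *$(\epsilon,a,g)$-procedure* is a program of price $O(ML)$ that returns a ceiling $\tau$ for the weights and a set $Z$ of edges, redundant with respect to the *costs*, such that the number of bad edges is at most
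$$\epsilon|E|+a|V|+g|Z|.$$

**Lemma 4.1** *There is a $(0,3,D)$-procedure for weights in $\{0,\dots,K\}$.*

**Proof:** Initially all vertices are *live* and have *load* zero, and the edge set $A$ is empty. Let $T=2DK^3$. For $\theta=0,\dots,K$ perform the following step.

> 1. Add to $A$ every edge of weight $\theta$ with two live endpoints. Each such edge adds one unit of load to one of its endpoints. Let $A^\circ$ be the subgraph of $A$ induced by the live vertices.
> 2. Repeat $T$ times: every live vertex sends a $1/(2D)$ fraction of its load along each of its edges in $A^\circ$.
> 3. Call a live vertex *overloaded* if its load exceeds 3. *Freeze* every vertex within distance $T$ in $A^\circ$ of an overloaded vertex. Frozen vertices keep their load and are no longer live.

At the end, let $Z$ consist of the redundant edges of the small components of $A$. Set $\tau(u)=\infty$ if $u$ was never frozen or lies in a small component of $A$. Otherwise let $\tau(u)$ be the step at which $u$ was frozen.

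*Small components.* Suppose that at the end of some step, a small component $C$ of $A$ contains a frozen vertex. Consider the first step at which a vertex of $C$ froze, and let $C'\subseteq C$ be its component in $A$ at that step. All of $C'$ was live, and $C'$ contained an overloaded vertex. Its diameter is less than $T$, so all of it froze and it gained no further edges. Hence $C'=C$, and $C$ is a component of the final $A$.

It follows that if $\tau(u)=\theta$ is finite, then the component of $u$ in $A$ was already large at step $\theta$. At that time $A\subseteq H_\theta$, so $\tau$ is a ceiling.

We next show that such a component $C$ is dense. When it froze, its total load was $|E(C)|<K$. Each repetition in line 2 multiplies the load vector by $I-\Lambda/(2D)$, where $\Lambda$ is the Laplacian of $C$. The eigenvalues of $\Lambda$ are at most $2D$, and the nonzero ones are at least $1/K^2$. (A unit vector with sum zero has two entries differing by at least $K^{-1/2}$. Apply Cauchy–Schwarz along a path between them.) After $T$ repetitions every load is therefore within $Ke^{-K}<1$ of the average. Some load exceeded 3, so $|E(C)|>2|V(C)|$. Thus $C$ contributes at least $|V(C)|$ edges to $Z$.

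Consequently at most $|Z|$ frozen vertices have $\tau=\infty$, and at most $D|Z|$ edges touch them.

*Bad edges.* Any other bad edge $e$ has both endpoints live after step $w(e)$. Call an edge with this property *retained*. Line 2 is linear, so we may follow separately the part $\lambda(u)$ of the load that comes from retained edges.

We claim that $\lambda(u)\le 3$ for all $u$ after each step. Vertices frozen earlier do not change, and the claim is clear for a live vertex that is not overloaded. If $u$ is overloaded, then no retained edge of the current step has an endpoint within distance $T$ of $u$ in $A^\circ$. So $\lambda(u)$ is a convex combination of values of $\lambda$ from the previous step. This proves the claim. Load is conserved, so at most $3|V|$ edges are retained.

*Price.* There are $O(KT)=O(K^4)$ rounds of communication. Since $D$ is a power of two, the loads are exact binary fractions of $O(K^4)$ bits. The steps therefore have total price $O(K^8M)=O(ML)$.

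To find the small components, flood $A$ with all weights zero and with $x_u$ the name of $u$. A small component has only one root, so it becomes a single tree. Label the trees by Lemma 3.1. Keep those whose vertex set spans fewer than $K$ edges of $A$ and has no edge of $A$ leaving it.

Finally, sort the edges of these components by component and cost, and run Kruskal's algorithm on all components at once. In its $i$th step, the $i$th edge of each component announces the current names of its endpoints by a scan. If the names are equal the edge joins $Z$. Otherwise one name is replaced by the other throughout the component. This takes $O(K)$ scans and maps. □

The real costs take far too many values to step through. We reduce them to two problems whose weights are lengths of common prefixes, with one flooding in between.

**Lemma 4.2** *Let $\ell=O(L)$ and let $s$ be a constant positive integer. If there is an $(\epsilon,a,g)$-procedure for weights in $\{0,\dots,\ell\}$, then there is a*
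$$(2\epsilon+2a/s,\;\;2a+2s,\;\;2g)\text{-procedure}$$
*for weights in $\{0,\dots,2^\ell-2\}$.*

**Proof:** Regard weights as $\ell$-bit strings, and identify $\infty$ with $2^\ell-1$. A *block* of depth $j$ is the set of $\ell$-bit numbers with a given $j$-bit prefix. Two blocks are nested or disjoint. A block is *rich at $u$* if it contains the weights of at least $s$ edges incident to $u$.

*Stage 1: a ceiling from long common prefixes.* Sort the edges at each vertex by weight. Call the weights in positions $1,s+1,2s+1,\dots$ its *pivots*. Split each vertex into one copy per pivot, attaching each edge $e$ to a pivot that has the longest common prefix with $w(e)$. The resulting graph $H'$ has at most $|V|+2|E|/s$ vertices.

Let $d(e)$ be the smaller of these prefix lengths at the two ends of $e$, and put $w'(e)=\ell-d(e)$. Run the given procedure on $(H',w')$. It returns $\tau'$ and $Z'$, and we let $B'$ be the set of edges bad for $\tau'$. We may assume that finite values of $\tau'$ are at most $\ell$.

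In a connected subgraph of $H'$ whose edges have $d(e)\ge j$, all weights and pivots lie in one block of depth $j$. For each pivot $p$ with $\tau'(p)$ finite, take the largest element of the block of depth $\ell-\tau'(p)$ that contains $p$. Let $\psi(u)$ be the least of these numbers over the pivots of $u$, or $\infty$ if there is none. Then $\psi$ is a ceiling for $(H,w)$. It has the following property.

> **(1)** Let $e=uv$, and let $I$ be a block that contains $w(e)$ and is rich at both $u$ and $v$. If $\max I<\min\{\psi(u),\psi(v)\}$, then $e\in B'$.

To see this, let $I$ have depth $j$. Being rich, it contains a pivot of $u$ and a pivot of $v$. It therefore contains both pivots to which $e$ is attached, and $w'(e)\le\ell-j$. If one of those two had $\tau'(p)\le w'(e)$, then its vertex would have $\psi\le\max I$, contrary to assumption.

*Stage 2: flooding.* Apply Lemma 3.2 to $(H,w)$ with $x=\psi$, and call the resulting values $\sigma$. By (a) we have $\sigma\le\psi$, and by (b) $\sigma$ is a ceiling. Let $E_1$ be the set of edges bad for $\sigma$.

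> **(2)** If $u$ and $v$ are joined by a path of at most $2K$ edges of $E_1$, then $\sigma(u)\le\psi(v)$.

Indeed, walk along the path from $v$. If all edges so far weigh less than $\psi(v)$, then by (a) the current vertex has $\sigma\le\psi(v)$. The next edge is bad for $\sigma$, so it too weighs less than $\psi(v)$.

For $e=uv\in E_1$ put
$$\sigma_e=\max\{\sigma(u),\sigma(v)\},\qquad \psi_e=\min\{\psi(u),\psi(v)\}.$$
By (2), $w(e)<\sigma_e\le\psi_e$. Let $I_e$ be the smallest block containing $w(e)$ and $\sigma_e$. Its lower half contains $w(e)$ and its upper half contains $\sigma_e$. It also contains both $\sigma(u)$ and $\sigma(v)$.

Call $e$ *stable* if $\psi_e\in I_e$. Let $E_2\subseteq E_1$ be the set of stable edges, and let $w''(e)$ be the depth of $I_e$. These short weights respect the original order locally.

> **(3)** Let $e$ and $f$ lie in a connected subgraph of $E_2$ with at most $K+1$ edges. If $w''(e)<w''(f)$, then $w(e)<w(f)$.

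By (2), the number $\max\{\sigma_e,\sigma_f\}$ is at most both $\psi_e$ and $\psi_f$. By stability it lies in the upper half of $I_e$ and in $I_f$. Since $I_f$ is the deeper block, it lies entirely within the upper half of $I_e$. This proves (3).

*Stage 3: a ceiling from short common prefixes.* Run the given procedure on $(V,E_2)$ with weights $w''$. It returns $\tau''$ and $Z''$, and we let $B''$ be the set of edges bad for $\tau''$. Let $\rho(u)$ be the minimum of $\tau''(u)$ and of $\max\{\tau''(v),w''(e)\}$ over $e=uv\in E_2$. Then $\rho$ is also a ceiling for $w''$, and

> **(4)** every $e=uv\in E_2\setminus B''$ has $\rho(u)\le w''(e)$ and $\rho(v)\le w''(e)$.

Return $Z=Z'\cup Z''$ and
$$\tau(u)=\min\Big(\{\sigma(u)\}\cup\{w(f): f\in E_2\text{ is incident to }u,\ w''(f)>\rho(u)\}\Big).$$

To check that $\tau$ is a ceiling, let $f$ be an edge as in this formula. There is a connected subgraph of $E_2$ containing $u$ with exactly $K$ edges, all having $w''\le\rho(u)$. By (3) they all weigh less than $w(f)$. So the component of $u$ in $H_{w(f)}$ is large.

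*Bad edges.* An edge bad for $\tau$ lies in $E_1$. We show that at most $2s|V|$ such edges lie outside $B'\cup B''$.

Suppose first that $e\in E_1\setminus B'$ is unstable. Then $\max I_e<\psi_e$, so by (1) the block $I_e$ fails to be rich at some endpoint $u$. Charge $e$ to $u$. The blocks of the edges charged to $u$ all contain $\sigma(u)$, so they are nested. The largest contains the weights of all these edges and is not rich at $u$. Hence $u$ is charged fewer than $s$ times.

Suppose next that $e=uv$ is stable, bad for $\tau$, and outside $B'\cup B''$. The definition of $\tau$ gives $w''(e)\le\min\{\rho(u),\rho(v)\}$. With (4) this yields $w''(e)=\rho(u)=\rho(v)$. The lower half of $I_e$ contains $w(e)$ and lies below $\psi_e$, so by (1) it fails to be rich at some endpoint, say $u$. Charge $e$ to $u$. All edges charged to $u$ in this way have the same $I_e$, namely the block of depth $\rho(u)$ containing $\sigma(u)$. Again there are fewer than $s$ of them.

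The number of bad edges is thus at most
$$|B'|+|B''|+2s|V|\;\le\;2\epsilon|E|+a\big(2|V|+2|E|/s\big)+2g|Z|+2s|V|.$$
Besides the two calls and the flooding, we used $O(1)$ sorts and $O(L)$ other instructions. □

**Lemma 4.3** *There is a $(1/4,\,8716,\,4D)$-procedure for the weights $w=c$.*

**Proof:** Let $\ell_0=L+1$ and $\ell_1=\lceil\log(\ell_0+2)\rceil$. Then $\ell_1\le K$, so Lemma 4.1 handles weights up to $\ell_1$. Lemma 4.2 with $s=128$ gives a $(3/64,\,262,\,2D)$-procedure for weights up to $\ell_0$. A second application, with $s=4096$, handles weights up to $2^{\ell_0}-2\ge m$. Its parameters are $3/32+524/4096<1/4$, then $8716$, then $4D$. □

## 5 The Algorithm

We need an algorithm for graphs that are slightly dense. Its proof is deferred to Section 7.

**Lemma 5.1** *The MSF of a graph with at most $M$ edges and at most $M/L^{1/9}$ non-isolated vertices can be found at price $O(ML)$.*

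The following procedure takes a graph with at most $M$ edges.

> **Shrink**
>
> 1. Perform 19 Borůvka rounds, reporting the contracted edges. Let $G$ be the resulting graph.
> 2. Form $H$ by splitting each non-isolated vertex of $G$ into as few copies of degree at most $D$ as possible.
> 3. Apply Lemma 4.3 to $H$, obtaining $\tau$ and $Z$.
> 4. Number the vertices of $H$ from 1. Flood $H$ with values $x_u=(\tau(u),u)$ and weights $(c(e),0)$, where pairs are concatenated and so ordered lexicographically. Let $F$ be the resulting forest.
> 5. Form $H^*$ from the edges that are neither bad for $\tau$ nor in $F$, replacing each endpoint by the label of its tree in $F$. Compute its MSF by Lemma 5.1.
> 6. Delete from $G$ the edges of $Z$, and the edges of $H^*$ (including its loops) that are outside $\mathrm{MSF}(H^*)$. Return what is left of $G$.

The forest $F$ need not be part of the MSF. It is contracted only in $H^*$.

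**Lemma 5.2** *Shrink has price $O(ML)$, deletes only redundant edges, and returns at most $(1-\frac1{32D})M$ edges.*

**Proof:** The graph $G$ has at most $2M/2^{19}=M/D$ non-isolated vertices, so $H$ has at most $3M/D$ vertices.

Let $e=uv$ be an edge that is not bad, say with $\tau(u)\le c(e)$. By Lemma 3.2(a), the first coordinates of $z_u$ and $z_v$ are at most $c(e)$. Lemma 3.2(b) then gives the following.

> **(5)** The $F$-paths from $u$ and $v$ to their roots use only edges of cost at most $c(e)$, and both roots have finite $\tau$.

*Price.* For a root $r$ with $\tau(r)$ finite, consider the ball of radius $K$ around $r$ in $H_{\tau(r)}$. It either contains more than $K$ vertices or covers a whole large component. In both cases it has at least $K/D$ vertices.

These balls are disjoint. If the balls of $r$ and $r'$ met, with $x_{r'}<x_r$, then a walk of at most $2K$ edges of cost at most $\tau(r)$ would lead from $r'$ to $r$. Lemma 3.2(a) would give $z_r<x_r$, which is impossible for a root.

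By (5), $H^*$ therefore has at most $3M/K\le M/L^{1/9}$ non-isolated vertices, and Lemma 5.1 applies. Every line has price $O(ML)$.

*Correctness.* Let $e$ be an edge of $H^*$ outside its MSF. Its endpoints in $H^*$ are joined by a path of cheaper edges, possibly empty. By (5), applied to $e$ and to each edge of this path, we can fill in the path with edges of $F$ of cost at most $c(e)$. Costs are distinct and $e\notin F$, so $e$ is redundant in $H$, and hence in $G$. The edges of $Z$ are redundant by definition.

*Progress.* If $|Z|\ge M/(32D)$ we are done. Otherwise, every surviving edge is bad, or in $F$, or in $\mathrm{MSF}(H^*)$. Their number is at most
$$\frac M4+(8716+2)\frac{3M}{D}+4D|Z|\;\le\;\frac M4+\frac M8+\frac M8=\frac M2 .\qquad\square$$

The full algorithm starts with $M=m$ and calls Shrink repeatedly. After each call it sorts the survivors to the front and cuts the array to length $\lfloor(1-\frac1{32D})M\rfloor$. Once $M\le m/L$ it finishes by the slow method. The reported edges form the MSF. Lemma 3.1 and two lookups then mark these edges in the input list and label the vertices.

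## 6 Running Time

**Theorem 6.1** *Let $n/2\le m\le n^2$, and let a graph with $b$-bit integer costs be given as an edge list of $N=m(2\lceil\log n\rceil+b)$ bits. Each of the following can mark the edges of the minimum spanning forest and label every vertex with the least vertex of its component:*

1. *a Boolean circuit of fan-in two, size $O(N\log N)$ and depth $(\log N)^{O(1)}$;*
2. *a deterministic multitape Turing machine running in $O(N\log N)$ steps;*
3. *if $b=O(\log m)$, a straight-line (hence data-oblivious) program of $O(m\log m)$ operations on $O(\log m)$-bit words.*

*The circuit and the program can be constructed in time polynomial in $N$.*

**Proof:** The prices of the calls to Shrink decrease geometrically, and the slow method is applied to at most $m/L$ edges. The total price is therefore $O(mL)$. Every loop and recursion, including those of Section 7, has $L^{O(1)}$ iterations, and they are nested to constant depth. So there are $L^{O(1)}$ instructions.

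We show that a unit of price costs $O(L)$ gates, $O(L)$ machine steps, or $O(1)$ word operations, apart from an additive $L^{O(1)}$ per instruction. The initial sort of the $b$-bit costs takes $O(mL(b+L))$ bit operations. Since $L=\Theta(\log n)$, both this and $mL^2$ are $O(N\log N)$.

*Circuits.* A word operation takes $O(L)$ gates. A scan is a parallel prefix computation with $O(M)$ word operations in $O(\log M)$ layers. For sorting we use the network of Ajtai, Komlós and Szemerédi [AKS83], which has $O(M\log M)$ comparators in $O(\log M)$ layers. Each comparator also outputs a bit saying whether it swapped. A replay is a copy of the network in which each comparator is replaced by a constant-size switch controlled by that bit. It has $O(ML)$ gates. The comparators of the initial sort can be built with linear size and logarithmic depth, so the total depth is $(\log N)^{O(1)}$.

*Turing machines.* Maps and scans are sweeps taking $O(L)$ steps per record. We sort by merging, in $O(\log M)$ passes of $O(ML)$ steps each. In every pass we write down one bit per record, saying which of the two runs supplied it. A replay repeats the passes on one-bit records by following these notes, in $O(M)$ steps per pass.

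It remains to keep operands close to the heads. A subroutine working on $M$ records holds $O(1)$ arrays and remembered permutations, $O(ML)$ bits in all. We stack these frames on one tape, so an instruction or a call fetches its operands in $O(ML)$ steps. The loops of Section 7 that work on shorter arrays get frames of their own. The batches of that section, and the reported edges, are kept on separate tapes and are read or written in order.

*Word programs.* Only replays need attention, and only when $M\ge 4L^3$. We sort by Leighton's columnsort [Lei85] with $L$ columns, padding the array by at most a constant factor. It consists of four rounds that sort every column, separated by fixed permutations. In each round we use the same network [AKS83] for all columns, and pack the swap bits of corresponding comparators into one word.

To replay a round, pack each row of message bits into a word. One comparator is then applied to all columns with $O(1)$ bitwise operations, so the round takes $O((M/L)\log M)=O(M)$ operations. Packing, unpacking and the fixed permutations take $O(M)$ more. □

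## 7 Dense Graphs

We now prove Lemma 5.1. Let $\nu$ be the current upper bound on the number of non-isolated vertices.

**Raising the density.** This step follows [MR99, ABT04]. Put $k=\lfloor\sqrt{M/\nu}\rfloor$. Keep only the cheapest edge of each parallel class, and let every vertex *select* its $k$ cheapest edges. If a set $X$ has at most $k$ vertices, then the cheapest edge leaving it is selected. This is because all cheaper edges at its endpoint in $X$ lead to distinct other vertices of $X$.

Run $\lceil\log k\rceil+1$ Borůvka rounds on the selected edges, letting only trees of at most $k$ vertices pick an edge. All picked edges are in the MSF. Afterwards each tree spans a whole component or has more than $k$ vertices. Contracting the trees replaces $\nu$ by $\nu/k$, at price $O(ML+k\nu L\log k)=O(ML)$. A constant number of repetitions brings $\nu$ down to at most $M/L^{12}$.

**Batches.** Let $q=L^2$. Sort the edges at each vertex by cost. Orient the edges arbitrarily. An edge in position $i$ at its tail and position $j$ at its head gets the *color* $(i\bmod q,\ j\bmod q)$. Among any $h$ consecutive edges in a vertex's list, at most $2(h/q+1)$ have a given color.

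Cut the color classes into batches of length $\lceil M/q^2\rceil$, padding with dummies. Then $Q=2q^2$ batches suffice, each of a single color. We process them in turn, maintaining a set $S$ of edges from earlier batches. Initially $S$ is empty.

The *level* of $u$ at $\theta$ is $\lfloor\log|C|\rfloor$, where $C$ is the vertex set of the component of $u$ among the edges of $S$ of cost at most $\theta$. Levels are less than $L$. Let $t_k(u)$ be the least $\theta\ge0$ at which $u$ has level at least $k$, or $\infty$ if there is none. Let $C_k(u)$ be the component of $u$ among the edges of $S$ of cost less than $t_{k+1}(u)$. It has fewer than $2^{k+1}$ vertices.

Two vertices $u,v$ are connected at $\theta$ if and only if they have the same level $k$ at $\theta$ and $C_k(u)=C_k(v)$. Necessity is clear. For sufficiency, $C_k(u)$ cannot contain two disjoint sets of at least $2^k$ vertices.

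Given a table of the values $t_k(u)$ and the names of the $C_k(u)$, a batch is processed with $O(1)$ lookups and sorts, as follows.

> Discard each edge $e$ whose endpoints are connected at $c(e)$. Such an edge is redundant.
>
> Set aside every other edge $e$. *File* it under $(u,k)$, where $u$ is an endpoint of minimum level at $c(e)$ and $k$ is that level.
>
> For each pair $(u,k)$, add to $S$ the cheapest edge of this batch filed under it.

**Few edges are set aside.** The edge added for $(u,k)$ joins two components that, at its cost, have at least $2^k$ vertices each. So every edge $e$ of this batch filed under $(u,k)$ satisfies
$$t_{k+1}^{\rm new}(u)\le c(e)<t_{k+1}^{\rm old}(u).$$
For fixed $(u,k)$ these intervals are disjoint from batch to batch. Each batch has one color, so at most $2\deg(u)/q+2Q$ edges are ever filed under $(u,k)$. The total is at most
$$L\,(4M/q+2Q\nu)\le 5M/L .$$
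The edges set aside contain the MSF, and the slow method finds it at price $O(ML)$.

**Computing the table.** Fix $k\ge1$, and represent $\infty$ by $2^{L+1}-1$. We find $t_k(u)$ for all $u$ together, one bit at a time. Suppose that each $u$ knows the block $P(u)$ of the current depth that contains $t_k(u)$. Let $\theta(u)$ be the largest element of its lower half. Use the slow method to find the components formed by the edges $uv\in S$ with $P(u)=P(v)$ and $c(uv)\le\theta(u)$.

We claim that $t_k(u)\le\theta(u)$ if and only if one of the following holds:

- the component of $u$ has at least $2^k$ vertices;
- some vertex $v$ of it has an edge $vy\in S$ of cost at most $\theta(u)$ with $P(y)\ne P(u)$.

The first condition clearly suffices. Under the second, $t_k(y)\le\max\{t_k(v),c(vy)\}$, so $P(y)$ lies below $P(u)$. Then $y$, and with it $u$, has level at least $k$ at $\theta(u)$. If neither holds, then the component found is the entire component of $u$ at $\theta(u)$, and it is too small. This proves the claim and determines the next bit.

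When $t_k$ is known, one more use of the slow method names the sets $C_{k-1}(u)$. They are the components formed by the edges $uv\in S$ with $c(uv)<t_k(u)$, since such an edge has $t_k(u)=t_k(v)$.

We store $S$ in an array of length $Q\nu L=O(\nu L^5)$. A table takes $O(L^2)$ uses of the slow method, at total price $O(\nu L^9)$. All $Q$ tables together have price $O(\nu L^{13})=O(ML)$. The remaining work on a batch has price $O((M/q^2+\nu L^5)L)$, which also sums to $O(ML)$. This proves Lemma 5.1. □

## 8 A Conditional Lower Bound

The network coding conjecture of Li and Li [LL04] asserts that in an undirected network with several source–sink pairs, coding achieves no higher rate than multicommodity flow. In the *shift problem* the input is a $U$-bit string and an offset $0\le j<U$. The output is the $2U$-bit string that holds the input at offset $j$ and zeros elsewhere. Afshani, Freksen, Kamma and Larsen [AFKL19] proved that, under the conjecture, circuits of bounded fan-in and fan-out for this problem have size $\Omega(U\log U)$. Bounding the fan-out of a circuit increases its size by only a constant factor.

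**Theorem 8.1** *Assume the network coding conjecture. Then there are no circuits of fan-in two and size $o(N\log N)$ that label every vertex with the least vertex of its component, even for unweighted forests with $n/2\le m\le n$.*

**Proof:** We reduce from the shift problem. Let $\ell$ be a power of two between $\frac14\log U$ and $\frac12\log U$. Shift the input by $j\bmod\ell$, using $O(U\log\log U)$ gates. Pad the result with zeros and cut it into $m=\lceil 2U/\ell\rceil$ words $x_0,\dots,x_{m-1}$ of $\ell$ bits each.

On $n=2^\ell+m$ vertices, let the $i$th edge join the vertices
$$x_i\qquad\text{and}\qquad 2^\ell+\big((i+\lfloor j/\ell\rfloor)\bmod m\big).$$
This list has $N=\Theta(U)$ bits and takes $O(U)$ gates to produce. The graph is a union of stars, and the least vertex of each star is its center. So the labels of the vertices $2^\ell,\dots,2^\ell+m-1$ spell out the shifted string. A labeling circuit of size $o(N\log N)$ would thus give a shift circuit of size $o(U\log U)$. □

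## 9 Conclusion

On circuits and Turing machines, a minimum spanning forest costs no more than the standard methods of sorting its edges, and random bits are not needed for this. Our constants are very large, and we have not tried to reduce them.

Theorem 8.1 depends on the length of the labels. It says nothing about circuits that only mark the forest or only decide connectivity, and these might be smaller. The algorithm also depends on a bit being cheaper to move than a record. It therefore does not settle whether a constant number of sorts suffices when records are indivisible, as they are in the usual external-memory model.

## References

[ABT04] L. Arge, G. S. Brodal, L. Toma. On external-memory MST, SSSP and multi-way planar graph separation. *J. Algorithms* 53 (2004).

[AFKL19] P. Afshani, C. B. Freksen, L. Kamma, K. G. Larsen. Lower bounds for multiplication via network coding. In *ICALP 2019*.

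[AKS83] M. Ajtai, J. Komlós, E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3 (1983).

[Bor26] O. Borůvka. O jistém problému minimálním. *Práce Moravské Přírodovědecké Společnosti* 3 (1926).

[CGG+95] Y.-J. Chiang, M. T. Goodrich, E. F. Grove, R. Tamassia, D. E. Vengroff, J. S. Vitter. External-memory graph algorithms. In *SODA 1995*.

[Chaz00] B. Chazelle. A minimum spanning tree algorithm with inverse-Ackermann type complexity. *J. ACM* 47 (2000).

[CMRZ19] A. Casteigts, Y. Métivier, J. M. Robson, A. Zemmari. Deterministic leader election takes $\Theta(D+\log n)$ bit rounds. *Algorithmica* 81 (2019).

[CV86] R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70 (1986).

[Cyb89] G. Cybenko. Dynamic load balancing for distributed memory multiprocessors. *J. Parallel Distrib. Comput.* 7 (1989).

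[FT87] M. L. Fredman, R. E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. *J. ACM* 34 (1987).

[GHM26] I. Gholami, M. Hajiaghayi, D. Mittal. Linear minimum cut and near-linear single-source shortest paths. arXiv:2611.34911, 2026.

[GS14] M. T. Goodrich, J. A. Simons. Data-oblivious graph algorithms in outsourced external memory. arXiv:1409.0597, 2014.

[KKT95] D. R. Karger, P. N. Klein, R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM* 42 (1995).

[Lei85] T. Leighton. Tight bounds on the complexity of parallel sorting. *IEEE Trans. Computers* 34 (1985).

[LL04] Z. Li, B. Li. Network coding: the case of multiple unicast sessions. In *Allerton 2004*.

[MR99] K. Munagala, A. Ranade. I/O-complexity of graph algorithms. In *SODA 1999*.

[Pet99] S. Pettie. Finding minimum spanning trees in $O(m\,\alpha(m,n))$ time. Tech. Report TR99-23, Univ. of Texas at Austin, 1999.

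[PR02] S. Pettie, V. Ramachandran. An optimal minimum spanning tree algorithm. *J. ACM* 49 (2002).

[RS21] V. Ramachandran, E. Shi. Data oblivious algorithms for multicores. In *SPAA 2021*.

[TV85] R. E. Tarjan, U. Vishkin. An efficient parallel biconnectivity algorithm. *SIAM J. Comput.* 14 (1985).

[Yao75] A. C. Yao. An $O(|E|\log\log|V|)$ algorithm for finding minimum spanning trees. *Information Processing Letters* 4 (1975).
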